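\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\perm}{\operatorname{perm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\lift}{\theta^{\uparrow\bP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\defeq}{\triangleq}

\title{Bounding the Permanent of Every Lift\\ of a Large Dense Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vontobel conjectured that every degree-$M$ lift of a non-negative $m\times m$ matrix $\theta$ satisfies $\perm(\lift)\leq\perm(\theta)^M$. The proof announced by Smarandache and Haenggi is known to be incomplete. We prove a stronger inequality for large dense matrices. Suppose that $\theta$ is doubly stochastic, that its entries are at most $K/m$, and that any two rows, and any two columns, overlap in mass at least $1/K$. There is a constant $C=C(K)$ such that, if $m>C$, every lift of every degree satisfies $\perm(\lift)\leq(C/m)^{\delta/2}\perm(\theta)^M$. Here $\delta\in[0,M-1]$ is an explicit parameter that vanishes only for trivial lifts. The bound is tight up to the value of $C$. In particular, the conjecture holds, for all lifts at once, for all sufficiently large matrices with entries in a fixed interval $[1,K]$ and for almost all 0-1 matrices. We do not settle it for arbitrary non-negative matrices.
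\end{abstract}

\begin{IEEEkeywords}
Bethe permanents, entropy, graph covers, matrix lifts, perfect matchings, permanents.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Permanents of lifts and Bethe permanents}

A degree-$M$ lift $\lift$ of an $m\times m$ matrix $\theta$ is formed by replacing each entry $\theta_{ij}$ with $\theta_{ij}P_{ij}$, where $P_{ij}$ is an $M\times M$ permutation matrix. The $M$th root of the average of $\perm(\lift)$ over all lifts is the degree-$M$ Bethe permanent $\perm_{\mathrm B,M}(\theta)$. Vontobel~\cite{V} showed that its limit superior in $M$ is the Bethe permanent $\perm_{\mathrm B}(\theta)$, an efficiently computable approximation of the permanent. He also conjectured that, for non-negative $\theta$, each individual lift satisfies
\begin{equation}\label{conj}
\perm(\lift)\leq\perm(\theta)^M .
\end{equation}
This inequality is the main theorem stated by Smarandache and Haenggi~\cite{SH}. Huang, Kashyap, and Vontobel~\cite[Sec.~II]{HKV} pointed out that the proof in~\cite{SH} is incomplete, and they proved the averaged inequality $\perm_{\mathrm B,M}(\theta)\leq\perm(\theta)$.

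In this paper, we prove and strengthen~\eqref{conj} for the $K$-dense matrices of Definition~\ref{def:dense}. If $\theta$ is $K$-dense and $m>C=C(K)$, then
\begin{equation}\label{main}
\perm(\lift)\leq\Big(\frac Cm\Big)^{\delta/2}\perm(\theta)^M
\qquad\text{for all $M$ and all $\bP$}
\end{equation}
(Theorem~\ref{thm:main}). The \emph{twist} $\delta$ is positive for every non-trivial lift. It is at least the average number of points moved by the product of the permutations around a suitably weighted random 4-cycle. Thus each twisted sheet costs a factor of order $\sqrt m$, and this order is correct for every $M\geq2$. The threshold on $m$ does not depend on $M$.

After scaling of rows and columns, the result applies to large matrices with entries in a fixed interval $[1,K]$, to large regular bipartite graphs of density bounded below by a constant greater than $1/2$, and to almost all 0-1 matrices. It says nothing about sparse or small matrices, so it falls short of proving~\eqref{conj} in general. We use no result of~\cite{SH}.

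\subsection{Related work}

Inequality~\eqref{conj} is known for $M=2$ by an argument of Csikv\'ari~\cite{Cs} (see also~\cite{HKV}), and hence for iterated 2-lifts. For the all-one matrix it follows from Br\'egman's theorem~\cite{Br}. For general lifts, the inequalities $\perm_{\mathrm B}(\theta)\leq\perm(\theta)\leq2^{m/2}\perm_{\mathrm B}(\theta)$ of Gurvits~\cite{Gu} and of Anari and Rezaei~\cite{AR} give~\eqref{conj} up to a factor $2^{mM/2}$. The bound of Dong and Jain~\cite{DJ} reduces this factor to $2^{2mM/g}$ for lifts of girth $g$. Ruozzi~\cite{Ru} proved the analogue of~\eqref{conj} for log-supermodular models. Watanabe~\cite{Wa} proved a coefficientwise analogue for independent sets on two classes of bipartite graphs.

Our proof reveals a random matching in random order. This idea is due to Radhakrishnan~\cite{Ra} and was developed in~\cite{CK,LL,AR}. The estimate for minors in the appendix combines short alternating paths, as in~\cite{JS}, with a recursion of the kind underlying Godsil's path tree~\cite{Go}. McCullagh~\cite{Mc} found the asymptotics of the permanent of a dense doubly stochastic matrix with a spectral gap. Such a formula does not suffice here: a lift may be arbitrarily sparse, it need not have a spectral gap, and the ratio of the two sides of~\eqref{conj} may tend to $1$ for non-trivial lifts.

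\subsection{Paper outline}

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:tight} describes the twist and shows that~\eqref{main} is tight. Sections~\ref{sec:clusters} and~\ref{sec:cores} locate the nearly untwisted sheets of a lift and compare them with $\theta$. Section~\ref{sec:entropy} gives an entropy identity for the remaining edges, and Sections~\ref{sec:spectral} and~\ref{sec:flux} estimate its terms. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:cor} draws consequences. Section~\ref{sec:concl} concludes the paper.

\subsection{Notations and definitions}\label{sec:not}

We write $\mathcal P_M^m$ for the set of arrays $\bP=(P_{ij})_{i,j\in[m]}$ of $M\times M$ permutation matrices, and we set $B\defeq\lift=(\theta_{ij}P_{ij})$. We regard $B$ as a bipartite graph whose vertices are the rows and columns. Its edges $e$ are the positive entries, with weights $w_e$. The $M$ vertices lying over one row or column of $\theta$ form a \emph{fibre}. The lift is \emph{trivial} if it is a disjoint union of $M$ copies of $\theta$, each meeting every fibre once.

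For a vertex set $U$, let $B[U]$ be the corresponding submatrix and $\partial U$ the set of edges with exactly one end in $U$. A weight applied to a set means its sum over the set, as in $w(\partial U)$.

\begin{definition}\label{def:dense}
Let $K\geq1$. A doubly stochastic $m\times m$ matrix $\theta$ is \emph{$K$-dense} if, for all $i,i',j,j'$,
\[
\theta_{ij}\leq\frac Km,\qquad
\sum_l\min(\theta_{il},\theta_{i'l})\geq\frac1K,\qquad
\sum_l\min(\theta_{lj},\theta_{lj'})\geq\frac1K .
\]
\end{definition}

\begin{definition}
Let $\theta$ be $K$-dense. For rows $x,x'$ of $B$ lying over $i,i'$, put
\[
\Pi_{xx'}\defeq\frac{(BB^T)_{xx'}}{m\,(\theta\theta^T)_{ii'}},\qquad
\delta_x\defeq1-m(\Pi^4)_{xx}.
\]
The \emph{twist} of the lift is $\delta\defeq\frac1m\sum_x\delta_x=M-\tr\Pi^4$.
\end{definition}

Until Section~\ref{sec:cor}, $\theta$ is $K$-dense. The proof uses a large constant $L\geq4$ and a small constant $\varepsilon>0$, chosen in that order in terms of $K$. We assume that $m$ is large in terms of $K,L,\varepsilon$. Constants in $O(\cdot)$ depend only on $K$, and those in $O_L(\cdot)$ may also depend on $L$. We write $o(a)$ for a quantity bounded by $a$ times a function of $m,K,L,\varepsilon$ that tends to $0$ as $m\to\infty$. All estimates are therefore uniform in $\theta$, $M$, and $\bP$.

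We use the van der Waerden bound~\cite{Eg,Fa}: an $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n\geq\sqrt n\,e^{-n}$.

\section{The Permanent of a Lift of a Dense Matrix}

\subsection{The twist and the tightness of the bound}\label{sec:tight}

The $(i,i')$ block of $m\Pi$ is the doubly stochastic matrix $\sum_jp_jP_{ij}P_{i'j}^T$, where $p_j=\theta_{ij}\theta_{i'j}/(\theta\theta^T)_{ii'}$. Hence $\Pi$ is symmetric and stochastic, and the blocks of $m\Pi^4$ are also doubly stochastic. It follows that $0\leq\delta_x\leq1$ and
\begin{equation}\label{four}
M-1\geq\delta\geq M-\tr\Pi^2
=\E\big[M-\tr\big(P_{ij}P_{i'j}^TP_{i'j'}P_{ij'}^T\big)\big].
\end{equation}
Here $i,i'$ are independent and uniform, and $j,j'$ are then drawn independently from $p$. This is the 4-cycle average mentioned in the introduction. A trivial lift has $\delta=0$; the converse is part of Lemma~\ref{lem:clusters}.

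Put $S\defeq BB^T$. Definition~\ref{def:dense} and the Cauchy--Schwarz inequality give $K^{-2}\leq m(\theta\theta^T)_{ii'}\leq K$. So $K^{-2}\Pi\leq S\leq K\Pi$ entrywise. Every symmetric stochastic matrix $S'$ satisfies $z^T(I-S')z=\frac12\sum_{x,x'}S'_{xx'}(z_x-z_{x'})^2$. Since also $0\preceq S\preceq I$, we obtain
\begin{equation}\label{forms}
I-\Pi\preceq K^2(I-S),\qquad I-S\preceq I-S^2\preceq K^2(I-\Pi^2).
\end{equation}

We will also need
\begin{equation}\label{base}
\tfrac12\log m\leq\lambda\leq\tfrac12\log m+O(1),\qquad\text{where }\lambda\defeq m+\log\perm(\theta).
\end{equation}
The lower bound is the van der Waerden bound. The upper bound is proved at the end of Section~\ref{sec:spectral}.

\begin{proposition}\label{prop:tight}
There is $c=c(K)>0$ such that, for large $m$, every $K$-dense $\theta$, and every $M\geq2$, some $\bP\in\mathcal P_M^m$ satisfies $\delta\geq(M-1)(1-O(1/m))$ and
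\[
\perm(\lift)\geq(c/m)^{\delta/2}\perm(\theta)^M .
\]
\end{proposition}

\begin{IEEEproof}
Choose $\bP$ uniformly. The trace in the expectation in~\eqref{four} has mean $1$ unless $i=i'$ or $j=j'$. This exception has probability $O(1/m)$, since $p_j\leq K^4/m$. So some $\bP$ has the stated twist, and in particular $\delta\geq M/4$. The van der Waerden bound for $B$ and~\eqref{base} give
\[
\perm(B)/\perm(\theta)^M\geq e^{-O(M)}m^{-(M-1)/2}\geq e^{-O(M)}m^{-\delta/2},
\]
which proves the claim.
\end{IEEEproof}

\subsection{The clusters of a lift}\label{sec:clusters}

For a vertex set $U$, put $T_U\defeq w(\partial U)$, and let $\mu_v$ be the weight of the edges of $\partial U$ at a vertex $v$.

\begin{lemma}\label{lem:clusters}
If $\varepsilon\geq0$ is small in terms of $K$, there are disjoint vertex sets, called \emph{clusters}, that together contain every row $x$ with $\delta_x\leq\varepsilon$. Each cluster $U$ has the following properties.
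\begin{enumerate}
\item[(a)] $T_U=O(\varepsilon m)$. The set $U$ meets each fibre at most once and misses at most $2T_U$ fibres.
\item[(b)] $\mu_v\leq3/4$ for every vertex $v$ of the lift.
\item[(c)] The sum of $\delta_x$ over the rows of $U$ is $O(T_U)$.
\end{enumerate}
In particular, a lift with $\delta=0$ is trivial.
\end{lemma}

\begin{IEEEproof}
Let $\delta_x\leq\varepsilon$, and let $u$ be column $x$ of $m\Pi$. Its entries lie in $[0,1]$ and sum to $m$, and
\[
m\geq\|u\|^2\geq\|\Pi u\|^2=(1-\delta_x)m .
\]
Thus $\sum_{x'}u_{x'}(1-u_{x'})\leq\varepsilon m$ and $u^T(I-\Pi^2)u\leq\varepsilon m$. The set $R\defeq\{x':u_{x'}>1/2\}$ therefore satisfies $\|u-\one_R\|_1\leq2\varepsilon m$. With $a\defeq B^T\one_R$, inequality~\eqref{forms} gives
\[
\sum_ya_y(1-a_y)=\one_R^T(I-S)\one_R=O(\varepsilon m).
\]
Let $W$ be the set of columns $y$ with $a_y>2/3$. Then $T_{R\cup W}\leq3\sum_ya_y(1-a_y)=O(\varepsilon m)$, and so $|W|\geq|R|-O(\varepsilon m)=m-O(\varepsilon m)$.

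Let $R'$ be the set of rows that send weight more than $2/3$ into $W$, and put $U=U(x)\defeq R'\cup W$. Each row of $R\triangle R'$ contributes at least $1/3$ to $T_{R\cup W}$. Hence $|R\triangle R'|$ and $T_U$ are $O(\varepsilon m)$. It follows that $\mu_v\leq1/3+O(\varepsilon)\leq2/5$ inside $U$ and $\mu_v\leq2/3+O(\varepsilon)\leq3/4$ outside $U$. This is (b).

A set that meets each fibre at most once sends total weight at most $1$ into any fibre. The set $R$ has this property, because $u$ sums to $1$ on each row fibre. Hence so do $W$ and $R'$. Since $U$ misses only $O(\varepsilon m)$ fibres, it sends weight at least $1/2$ into each missed fibre. This proves (a).

By Cauchy--Schwarz, every row $x'$ satisfies $1-\delta_{x'}\geq(\Pi^2\one_{R'})_{x'}^2$. Therefore
\[
\sum_{x'\in R'}\delta_{x'}\leq2\,\one_{R'}^T(I-\Pi^2)\one_{R'}
\leq4K^2\,\one_{R'}^T(I-S)\one_{R'}\leq4K^2T_U ,
\]
which is (c).

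The row $x$ sends weight at most $3\sum_{x'\notin R}S_{xx'}\leq6K\varepsilon$ outside $W$, so $x\in U$. Suppose that $U$ meets another such set $U'=U(x')$. A common vertex sends weight at least $1/5$ into $U\cap U'$. So $U\cap U'$ has at least $m/(5K)$ vertices on each side.

Let $I_0$ and $J_0$ be the sets of rows and columns of $\theta$ below $U\cap U'$. Each positive entry in $I_0\times J_0^c$ or $I_0^c\times J_0$ has a lift in $\partial U\cup\partial U'$. These entries thus have total weight $O(\varepsilon m)$. By Definition~\ref{def:dense}, any two columns $j\in J_0$ and $j'\notin J_0$ together contribute at least $1/K$ to this total. Hence $\min(|J_0|,m-|J_0|)=O(\varepsilon m)$, and so $|J_0|=m-O(\varepsilon m)$. Then $x$ sends weight $1-O(\varepsilon)>2/3$ into $U'$, and so $x\in U'$.

Consequently, a maximal disjoint family of the sets $U(x)$ contains all the required rows. The last assertion is the case $\varepsilon=0$.
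\end{IEEEproof}

\subsection{The permanent of a core}\label{sec:cores}

Call a cluster \emph{tight} if $T_U\leq L$, and \emph{loose} otherwise. Let $U$ be tight. Since $\int_0^\infty|\{v\in U:\mu_v>\zeta\}|\,d\zeta=T_U$, we can choose $\zeta\in[m^{-1/4},m^{-1/8}]$ with
\[
\zeta\,|\{v\in U:\mu_v>\zeta\}|\leq8T_U/\log m .
\]
The \emph{core} of $U$ is $U^\circ\defeq\{v\in U:\mu_v\leq\zeta\}$. By Lemma~\ref{lem:clusters}(a), the number $h_U\defeq2m-|U^\circ|$ satisfies
\begin{equation}\label{hU}
h_U=O(m^{1/4}T_U),\qquad\zeta h_U=o(T_U).
\end{equation}

Let $F$ be the set of positions $(i,j)$ such that $U^\circ$ contains a row over $i$ and a column over $j$ that are not adjacent. Each positive entry in $F$ gives an edge of $\partial U$ at both of these vertices. So $F$ has $\theta$-weight at most $\zeta$ in each row and column, and $\varphi_U\defeq\theta(F)\leq T_U$. The matrix $B[U^\circ]$ is a submatrix of $\theta$ with the entries in $F$ replaced by zeros.

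The following lemma is proved in the appendix.

\begin{lemma}\label{lem:minors}
There is $c=c(K)>0$ with the following property. Let $\theta'$ be a square submatrix of $\theta$ of order $m-j$, where $j\leq cm$. Let $\theta''$ arise from $\theta'$ by deleting one row and one column. Then both permanents are positive, and
\[
\big|\log\perm(\theta'')-\log\perm(\theta')\big|=O\big((j+1)/m\big).
\]
Moreover, $\perm(\theta')\leq e^{O(j^2/m)}\perm(\theta)$ for every $0\leq j\leq m$.
\end{lemma}

In the next lemma the error vanishes together with $T_U$ and $k$. This is what allows us to treat lifts that are very close to trivial.

\begin{lemma}\label{lem:core}
Let $U$ be tight and $k\geq0$. Let $Z\subseteq U^\circ$ satisfy $|Z|\leq k+h_U$, and suppose that $B[U^\circ\setminus Z]$ is square. Then
\[
\log\perm B[U^\circ\setminus Z]\leq\log\perm(\theta)-\varphi_U+o(T_U+k)+O(k^2/m).
\]
\end{lemma}

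\begin{IEEEproof}
Let $\theta'$ be the submatrix of $\theta$ below $U^\circ\setminus Z$. Its order is $m-j$ with $j\leq h_U+k/2$. By Lemma~\ref{lem:minors} and~\eqref{hU},
\[
\log\perm(\theta')\leq\log\perm(\theta)+o(T_U)+O(k^2/m).
\]
If $k>\sqrt m$, then $\varphi_U\leq L=o(k)$, and we are done.

Otherwise $j\leq\sqrt m$. Let $F'$ be the part of $F$ inside $\theta'$. Its weight $\varphi'$ satisfies $\varphi'\geq\varphi_U-\zeta|Z|\geq\varphi_U-o(T_U+k)$. By inclusion--exclusion,
\[
\frac{\perm B[U^\circ\setminus Z]}{\perm(\theta')}=\sum_{N}(-1)^{|N|}r_N\prod_{e\in N}\theta_e .
\]
Here $N$ runs over the matchings in $F'$, and $r_N\perm(\theta')$ is the permanent left after the rows and columns of $N$ are deleted from $\theta'$.

If $|N|=i\geq1$, then $|r_N-1|\leq m^{-1/2}e^{O(i)}$. Indeed, for $i+j\leq cm$, Lemma~\ref{lem:minors} gives $|\log r_N|=O(i(i+j)/m)$. For larger $i$, we have $0\leq r_N\leq1/\perm(\theta')=e^{O(m)}$ and $m=O(i)$.

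The total weight of the matchings of size $i$ in $F'$ is $(\varphi')^i/i!$ for $i\leq1$. For $i\geq2$, it differs from this value by at most $2\zeta\binom i2(\varphi')^{i-1}/i!$. Summing over $i$ shows that the ratio above equals
\[
e^{-\varphi'}+O_L\big((\zeta+m^{-1/2})\varphi'\big)\leq e^{-\varphi'+o(T_U)} ,
\]
and the lemma follows.
\end{IEEEproof}

\subsection{An entropy identity}\label{sec:entropy}

Let $V$ be the set of vertices outside all cores. Let $\cE$ be the set of edges that do not have both ends in the same core. Choose a perfect matching $X$ of $B$ with probability proportional to its weight, and put $Y\defeq X\cap\cE$ and $\gamma_e\defeq\Pr(e\in Y)$. Every vertex of $V$ is covered by $Y$.

For $0<t\leq1$, form $Y_t$ by keeping each edge of $Y$ independently with probability $t$. We regard $Y\setminus Y_t$ as revealed. Put $\xi_v\defeq t^{-1}\one[Y_t\text{ covers }v]-1$ for $v\in V$, and $\xi_v\defeq0$ for $v\notin V$. For $e=xy\in\cE$, define
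\[
\gamma_e^t\defeq\Pr(e\in Y_t\mid Y\setminus Y_t),\qquad q_e^t\defeq tw_e(1+\xi_x)(1+\xi_y).
\]
The vector $\xi$ is determined by the revealed edges, and $q_e^t=0$ implies $\gamma_e^t=0$. We have $\E\gamma_e^t=t\gamma_e$ and
\begin{equation}\label{meanq}
\E[q_e^t\mid Y]=tw_e+(1-t)w_e\one[e\in Y,\ e\subseteq V].
\end{equation}

Let $d(\gamma,q)\defeq\gamma\log(\gamma/q)-\gamma+q$, and for $\cC\subseteq\cE$ put
\[
\kappa_t(\cC)\defeq\E\sum_{e\in\cC}d(\gamma_e^t,q_e^t).
\]
We use two standard inequalities, the first valid for all real $a$:
\begin{equation}\label{dual}
d(\gamma,q)\geq a\gamma-(e^a-1)q,\qquad d(\gamma,q)\geq(\sqrt\gamma-\sqrt q)^2 .
\end{equation}
The second gives $\gamma\leq2q+2d$, $q\leq2\gamma+2d$, and $|\gamma-q|\leq d+2\sqrt{qd}$. By Cauchy--Schwarz,
\begin{equation}\label{l1}
\E\sum_{e\in\cC}|\gamma_e^t-q_e^t|\leq\kappa_t(\cC)+2\sqrt{\kappa_t(\cC)\,\E q^t(\cC)} .
\end{equation}

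\begin{lemma}\label{lem:entropy}
Let $b\defeq\sum_{e\subseteq V}w_e\gamma_e$, and let $Z_U$ be the set of vertices of $U^\circ$ covered by $Y$. Then
\[
\log\perm(B)=\sum_{U\text{ tight}}\E\log\perm B[U^\circ\setminus Z_U]+w(\cE)-|V|+\mathcal I,
\qquad
\mathcal I\defeq\int_0^1\big((1-t)b-\kappa_t(\cE)\big)\frac{dt}t .
\]
\end{lemma}

\begin{IEEEproof}
The law of $Y$ is $\pi(Y)=\prod_{e\in Y}w_e\prod_U\perm B[U^\circ\setminus Z_U]/\perm(B)$. Writing $H(Y)$ for its entropy, we must show that
\[
H(Y)+\sum_e\gamma_e\log w_e=w(\cE)-|V|+\mathcal I .
\]
For fixed $Y$ and any function $g$, differentiating the product measure gives
\begin{equation}\label{russo}
t\frac d{dt}\E g(Y_t)=\E\sum_{e\in Y_t}\big(g(Y_t)-g(Y_t\setminus\{e\})\big).
\end{equation}

Put $z_t(N)\defeq\sum_{Y'\supseteq N}\pi(Y')t^{|Y'\setminus N|}$. If the revealed set is $N$ and $e\notin N$, then $\gamma_e^t=tz_t(N\cup\{e\})/z_t(N)$. The function $\Phi(t)\defeq\E\log z_t(Y\setminus Y_t)$ satisfies $\Phi(1)=0$ and $\Phi(0+)=-H(Y)$. Differentiating $z_t$ and using~\eqref{russo}, we get
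\[
t\Phi'(t)=\E\sum_e\gamma_e^t\big(1+\log(t/\gamma_e^t)\big).
\]
Therefore
\[
H(Y)+\sum_e\gamma_e\log w_e=\int_0^1\E\sum_e\gamma_e^t\Big(1+\log\frac{tw_e}{\gamma_e^t}\Big)\frac{dt}t .
\]
Whenever $\gamma_e^t>0$, we have $tw_e=t^{|e\cap V|}q_e^t$. So the expectation under the integral equals
\[
\E q^t(\cE)-\kappa_t(\cE)+t|V|\log t .
\]
By~\eqref{meanq}, $\E q^t(\cE)=tw(\cE)+(1-t)b$, and integration finishes the proof.
\end{IEEEproof}

\subsection{A spectral bound on the integrand}\label{sec:spectral}

Put $\nu\defeq|V|/m$, so that $b\leq K\nu/2$. Let $m\rho$ be the number of rows in $V$, and let $m\delta_V$ be the sum of $\delta_x$ over these rows.

\begin{lemma}\label{lem:spectral}
The interval $0<t\leq1/m$ contributes at most $O(\nu)$ to $\mathcal I$. For $1/m\leq t\leq1$, $(mt)^{-1/8}\leq\eta\leq1$, and any $\cC\subseteq\cE$,
\begin{equation}\label{spec}
(1-t)b-\kappa_t(\cE)+\tfrac12\kappa_t(\cC)\leq\frac{\rho-\delta_V}2+O\Big(\sqrt\eta\,\nu+\frac{w(\cC)}{m\eta^2}\Big).
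\end{equation}
\end{lemma}

\begin{IEEEproof}
For $t\leq1/m$, apply~\eqref{dual} with $a=\log(mt)$ to the edges inside $V$. This gives
\[
\kappa_t(\cE)\geq\tfrac12t|V|\log(mt)+(1-mt)(1-t)b .
\]
The contribution to $\mathcal I$ is thus at most $|V|\int_0^{1/m}(K-\log(mt))\,dt=O(\nu)$.

Now let $t\geq1/m$. If $\kappa_t(\cE)\geq2b$, the left side of~\eqref{spec} is non-positive. We may therefore assume that $\kappa_t(\cE)=O(\nu)$. Apply~\eqref{l1} to the edges inside $V$, whose total expected $q^t$-weight is $O(t|V|)$. Jensen's inequality and~\eqref{meanq} then give
\begin{equation}\label{marg}
\sum_{e\subseteq V}|\gamma_e-w_e|=O\big(|V|/\sqrt{mt}\big).
\end{equation}

\emph{Step 1: a test function.}
Let $A$ and $\Gamma$ be the symmetric $V\times V$ matrices with entries $w_e$ and $\gamma_e$ on the edges inside $V$, and zeros elsewhere. The eigenvalues of $A$ lie in $[-1,1]$, and its columns have squared norm at most $K/m$. Put
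\[
f\defeq A\big((1+\eta)I+A\big)^{-1}=\frac{A-A\big((1+\eta)I+A\big)^{-1}A}{1+\eta}.
\]
The first expression shows that the columns of $f$ have squared norm $O(1/(m\eta^2))$. The second shows that its entries are $O(1/(m\eta))$.

Let $\one_e\in\mathbb R^V$ be the indicator of $e\cap V$, and put $\psi_e\defeq\one_e^Tf\xi$. We note that
\begin{equation}\label{cov}
\sum_{e\in\cE}w_e\one_e\one_e^T=I+A,\qquad\E\,\xi\xi^T=\frac{1-t}t(I+\Gamma).
\end{equation}
Let $\chi(s)\defeq e^{-s}-1+s\geq0$. Apply~\eqref{dual} with $a=-\psi_e$ outside $\cC$ and with $a=-2\psi_e$ on $\cC$. This gives
\begin{equation}\label{three}
\kappa_t(\cE)-\tfrac12\kappa_t(\cC)\geq
\E\sum_{e\in\cE}(q_e^t-\gamma_e^t)\psi_e-\E\sum_{e\in\cE}q_e^t\chi(\psi_e)-\E\sum_{e\in\cC}q_e^t\chi(2\psi_e).
\end{equation}

\emph{Step 2: the three sums.}
For $v\in V$, we have
\[
\sum_{e\ni v}\gamma_e^t=t(1+\xi_v),\qquad\sum_{e\ni v}q_e^t=t(1+\xi_v)\big(1+(A\xi)_v\big).
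\]
So the first sum in~\eqref{three} is $t\,\E\sum_v(1+\xi_v)(A\xi)_v(f\xi)_v$. Given $Y$, we can write $\xi=\sum_{e\in Y}\xi_e\one_e$, where the variables $\xi_e=t^{-1}\one[e\in Y_t]-1$ are independent and centered. They satisfy $|\xi_e|\leq1/t$ and $|\E\xi_e^3|\leq t^{-2}$. In the cubic term at $v$, only the edge of $Y$ that covers $v$ contributes. By~\eqref{cov}, the first sum equals
\[
(1-t)\tr\big(fA(I+\Gamma)\big)+O\big(\nu/(mt\eta)\big).
\]

Put $\sigma^2\defeq1/(mt\eta^2)\leq\eta^6$. Given $Y$, the variable $\psi_e$ is a sum of independent centered terms of size $O(\sigma^2)$, and its variance is at most $2\|f\one_e\|^2/t=O(\sigma^2)$. Hence $\psi_e/\sigma$ has bounded exponential moments of each fixed order. Conditioning on $q_e^t>0$ fixes at most two of the terms. Taylor's formula gives
\[
\E[\chi(\psi_e)\mid Y,\,q_e^t>0]\leq\tfrac12\E[\psi_e^2\mid Y]+O(\sigma^3),\qquad
\E[\chi(2\psi_e)\mid Y,\,q_e^t>0]=O(\sigma^2).
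\]
The variable $q_e^t$ takes only one non-zero value, and $\psi_e=0$ unless $e$ meets $V$. By~\eqref{meanq} and~\eqref{cov}, the second sum is therefore at most
\[
\tfrac12(1-t)\tr\big(f(I+A)f(I+\Gamma)\big)+O\big(t|V|\sigma^3+\nu\sigma^2\big),
\]
and the third is $O(\sigma^2(tw(\cC)+\nu))$. As $mt\geq\eta^{-8}$, all the error terms are $O(\eta\nu+w(\cC)/(m\eta^2))$.

Since $b=\frac12\tr(A(I+\Gamma))$, the left side of~\eqref{spec} is, up to these errors, at most
\[
(1-t)\tr\big(g(I+\Gamma)\big),\qquad g\defeq\tfrac12A-fA+\tfrac12f(I+A)f .
\]
The entries of $g$ are $O(1/(m\eta^2))$. By~\eqref{marg}, replacing $\Gamma$ with $A$ costs only $O(\eta\nu)$. Finally, $\tr A=0$ gives
\[
\tr\big(g(I+A)\big)=\tfrac12\tr\big((A-f(I+A))^2\big)=\tfrac12\eta^2\tr f^2 .
\]

\emph{Step 3: counting eigenvalues.}
An eigenvalue $\alpha$ of $A$ contributes $\eta^2\alpha^2/(1+\alpha+\eta)^2\leq\alpha^2$ to $\eta^2\tr f^2$. The eigenvalues with $1+\alpha\geq\sqrt\eta$ contribute at most $\eta\tr A^2\leq K\eta\nu$ in total. We may assume that $\eta\leq1/4$, since otherwise $\tr A^2=O(\sqrt\eta\,\nu)$. Let $n$ be the number of remaining eigenvalues. Each contributes at most $1$, and $n\leq4\tr A^2=O(\nu)$.

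The matrix $B[V]$ has $n$ singular values above $1-\sqrt\eta$. So there is an $n$-dimensional space of vectors $z$, supported on the rows of $V$, on which $z^TSz\geq(1-2\sqrt\eta)\|z\|^2$. By~\eqref{forms} and $I-\Pi^4\preceq4(I-\Pi)$, we have $z^T\Pi^4z\geq(1-8K^2\sqrt\eta)\|z\|^2$ on this space. As $\Pi^4\succeq0$,
\[
n(1-8K^2\sqrt\eta)\leq\sum_{\text{rows }x\in V}(\Pi^4)_{xx}=\rho-\delta_V .
\]
Hence $\eta^2\tr f^2\leq\rho-\delta_V+O(\sqrt\eta\,\nu)$, which proves~\eqref{spec}.
\end{IEEEproof}

Lemmas~\ref{lem:entropy} and~\ref{lem:spectral} use nothing about the cores except that they are disjoint. Apply them with $M=1$, no cores, $\cC=\emptyset$, and $\eta=(mt)^{-1/8}$. Then $w(\cE)-|V|=-m$ and $\mathcal I\leq\frac12\log m+O(1)$. This proves the upper bound in~\eqref{base}.

\subsection{The loss at the boundary of a cluster}\label{sec:flux}

In a perfect matching, the signed number of edges leaving a cluster is fixed. The weights $q_e^t$ do not respect this constraint, and this forces $\kappa_t$ to be large on the boundary. For a cluster $U$ we have $\partial U\subseteq\cE$. Put
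\[
\Lambda_U\defeq\int_{1/L}^1\kappa_t(\partial U)\frac{dt}t,\qquad k_U\defeq|Y\cap\partial U| .
\]

\begin{lemma}\label{lem:flux}
Let $\varepsilon$ be small in terms of $K$. There is an absolute constant $c_0>0$ such that $\Lambda_U\geq c_0\log(L/2)$ for every loose cluster. For every tight cluster,
\[
T_U+\E k_U=O_L(\Lambda_U),\qquad\E k_U^2/m=o(\Lambda_U).
\]
\end{lemma}

\begin{IEEEproof}
We drop the subscript $U$, write $\kappa_t$ for $\kappa_t(\partial U)$, and assume that $T>0$. Let $t\geq1/L$. From $\gamma\leq2q+2d$ and~\eqref{meanq}, we have
\[
t\E k\leq2\E q^t(\partial U)+2\kappa_t,\qquad\E q^t(\partial U)\leq tT+(K/m)\E k .
\]
For large $m$, it follows that
\begin{equation}\label{Ek}
t\E k\leq4tT+4\kappa_t,\qquad\E q^t(\partial U)\leq2tT+\kappa_t .
\end{equation}
For $J\subseteq\partial U$, put $N_t\defeq|J\cap(Y\setminus Y_t)|$. By~\eqref{russo}, every function $g$ satisfies
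\begin{equation}\label{count}
\E g(N_{1/2})-g(0)=\int_{1/2}^1\E\big[\gamma^t(J)\big(g(N_t+1)-g(N_t)\big)\big]\frac{dt}t .
\end{equation}

We first prove that
\begin{equation}\label{loss}
\Lambda\geq c_0\int_{1/L}^{1/2}\min(tT,1)\frac{dt}t .
\end{equation}
The integral is at most $T/2$, so we may assume that $\Lambda\leq T/32$.

\emph{Step 1: the matching uses boundary edges.}
Let $J$ be the set of edges $xy\in\partial U$ with $\min(\mu_x,\mu_y)\leq1/8$. By Lemma~\ref{lem:clusters}(b), these edges satisfy $1-\mu_x-\mu_y\geq1/8$. At most $8T$ rows and $8T$ columns have $\mu_v>1/8$. So $w(J)\geq T-64KT^2/m\geq T/2$.

Put $n\defeq|Y\cap J|$, $\ell\defeq\lceil T/32\rceil$, and $p\defeq\Pr(n\geq\ell)$. Apply~\eqref{count} to $g(N)=\min(N,\ell)$. Using $\gamma\geq q/2-d$, $N_t\leq n$, and $\E[q_e^t\mid Y]\geq tw_e$, we obtain
\[
\ell-1+p\geq\E\min(N_{1/2},\ell)\geq\tfrac14w(J)(1-p)-\Lambda .
\]
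Hence $p\geq T/(16+2T)$. Write $\tau(s)\defeq\min(s,\sqrt s)$. Considering $T\leq32$ and $T>32$ separately gives
\begin{equation}\label{many}
\E\tau(tn)\geq p\,\tau(t\ell)\geq\tau(tT)/80 .
\end{equation}

\emph{Step 2: the discrepancy fluctuates.}
Let $1/L\leq t\leq1/2$. Give $e\in\partial U$ the sign $s_e=1$ if its row lies in $U$, and $s_e=-1$ otherwise. The sum $\sum_{e\in Y\cap\partial U}s_e$ is the number of rows of $U$ minus the number of its columns. So $\sum_{e\in Y_t\cap\partial U}s_e$ is determined by the revealed edges, and
\[
D\defeq\sum_{e\in\partial U}s_e\big(\one[e\in Y_t]-q_e^t\big)=\sum_{e\in\partial U}s_e(\gamma_e^t-q_e^t).
\]
By~\eqref{l1} and~\eqref{Ek},
\begin{equation}\label{Dup}
\E|D|\leq3\kappa_t+3\sqrt{tT\kappa_t}.
\end{equation}

Given $Y$, put $z_e\defeq\one[e\in Y_t]-t$ for $e\in Y$. Expanding $q_e^t$ gives
\[
D=a_0+\sum_{e\in Y}a_ez_e-Q,\qquad Q\defeq t\sum_{e=xy\in\partial U}s_ew_e\xi_x\xi_y ,
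\]
where $a_0$ and the $a_e$ are determined by $Y$ and $t$. All boundary edges at one vertex have the same sign. So for $e=xy\in Y\cap J$,
\[
|a_e|=1-\mu_x\one[x\in V]-\mu_y\one[y\in V]\geq1/8 .
\]

By Jensen's inequality, we may drop the terms with $e\notin J$ when bounding $\E|a_0+\sum a_ez_e|$ from below. Dropping $a_0$ costs at most a factor $2$. By the Marcinkiewicz--Zygmund inequality, what remains is at least an absolute constant times $\E\sqrt{\operatorname{Bin}(n,t)}$, and hence an absolute constant times $\tau(tn)$. With~\eqref{many}, we get
\[
\E|D+Q|\geq c_1\tau(tT)
\]
for an absolute constant $c_1>0$.

If $T\leq m^{-1/4}$, then $U$ is tight and $U^\circ=U$, so $Q=0$. Suppose that $T>m^{-1/4}$. The terms of $Q$ with $e\in Y$ contribute at most $(K/m)\E k$ to $\E|Q|$. The other non-zero terms are multiples of products of two distinct variables $z_{e'}$, and each product occurs at most twice. Their sum has second moment at most $2\sum_{e\in\partial U}w_e^2\leq2KT/m$. By~\eqref{Ek} and $T\leq m$, we conclude that $\E|Q|=o(\tau(tT)+\kappa_t)$.

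Combining this with~\eqref{Dup} gives
\[
\tfrac12c_1\tau(tT)\leq4\kappa_t+3\sqrt{tT\kappa_t}.
\]
Hence $\kappa_t\geq c_0\min(tT,1)$, which proves~\eqref{loss}. In particular, $\Lambda\geq c_0\log(L/2)$ if $T>L$, and $\Lambda\geq c_0T/(4L)$ if $T\leq L$.

\emph{Step 3: moments for tight clusters.}
Let $T\leq L$. Integrating~\eqref{Ek} over $[1/2,1]$ against $dt/t$ gives $\E k\leq4T+8\Lambda=O_L(\Lambda)$. Now apply~\eqref{count} with $J=\partial U$ and $g(N)=\log N!$. By~\eqref{dual} with $a=\log(1+N_t)$, and since $q_e^t\leq w_e/t$,
\[
\E\log(N_{1/2}!)\leq\Lambda+\int_{1/2}^1\E\big[q^t(\partial U)N_t\big]\frac{dt}t\leq\Lambda+T\E k=O_L(\Lambda).
\]
Given $Y$, we have $N_{1/2}\geq k/2$ with probability at least $1/2$. So $\E[k\log(1+k)]=O_L(\Lambda)$. Since $k\leq2m$, we have $k^2/m=O(k\log(1+k)/\log m)$, and the last claim follows.
\end{IEEEproof}

\subsection{Upper bounding the permanent of a lift}\label{sec:main}

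We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $K\geq1$ there is a constant $C$ with the following property. Let $m>C$, and let $\theta$ be a $K$-dense $m\times m$ matrix. Then, for every $M\geq1$ and every $\bP\in\mathcal P_M^m$ with twist $\delta$,
\[
\perm(\lift)\leq\Big(\frac Cm\Big)^{\delta/2}\perm(\theta)^M .
\]
In particular, $\perm(\lift)\leq\perm(\theta)^M$, with equality if and only if the lift is trivial.
\end{theorem}

\begin{IEEEproof}
Let $s$ be the number of tight clusters. The edges inside a core $U^\circ$ have weight at least $m-h_U-\varphi_U$, and $|V|=2mM-\sum_{U\text{ tight}}(2m-h_U)$. Hence
\[
w(\cE)-|V|\leq-mM+\sum_{U\text{ tight}}(m+\varphi_U).
\]
An edge of $Y$ at a vertex of $U^\circ$ either lies in $\partial U$ or ends in $U\setminus U^\circ$. So $|Z_U|\leq k_U+h_U$. Lemmas~\ref{lem:core}, \ref{lem:entropy}, and~\ref{lem:flux} now give
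\begin{equation}\label{deficit}
\Delta\defeq M\log\perm(\theta)-\log\perm(B)\geq(M-s)\lambda-\mathcal I-\sum_{U\text{ tight}}o(\Lambda_U).
\end{equation}

We bound $\mathcal I$ by Lemma~\ref{lem:spectral}. On $[1/m,1/L]$, take $\eta=(mt)^{-1/8}$ and $\cC=\emptyset$. On $[1/L,1]$, take $\eta=(\log L)^{-2}$, and let $\cC$ be the union of the boundaries of all clusters. An edge lies in at most two boundaries, so $\kappa_t(\cC)\geq\frac12\sum_U\kappa_t(\partial U)$ on this interval. We obtain
\begin{equation}\label{Ibound}
\mathcal I\leq\frac{\rho-\delta_V}2\log m+C_0\nu+\sum_U\Big(C_0(\log L)^5\frac{T_U}m-\frac{\Lambda_U}4\Big),
\end{equation}
where $C_0$ depends only on $K$.

Choose $L$ so that $\frac14c_0\log(L/2)\geq2C_0+1$. Then choose $\varepsilon>0$ small enough for Lemmas~\ref{lem:clusters} and~\ref{lem:flux}, and so that $C_0(\log L)^5T_U/m\leq1$ for every cluster. This is possible by Lemma~\ref{lem:clusters}(a).

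Put $h\defeq\sum_{U\text{ tight}}h_U$, and let $s'$ be the number of loose clusters. Counting vertices gives
\[
M-s\geq\rho-h/m,\qquad\nu\leq2\rho+h/m .
\]
A row $x\in V$ has $\delta_x>\varepsilon$, or lies in a loose cluster, or lies in $U\setminus U^\circ$ for a tight cluster $U$. Therefore
\[
\rho\leq\delta/\varepsilon+s'+h/m .
\]
Also, $\delta-\delta_V\leq\sum_{U\text{ tight}}O(T_U/m)$ by Lemma~\ref{lem:clusters}(c). By~\eqref{hU} and Lemma~\ref{lem:flux}, every tight cluster satisfies $(h_U+T_U)(\log m)/m=o(\Lambda_U)$.

Substituting these estimates, \eqref{base}, and~\eqref{Ibound} into~\eqref{deficit}, we find
\begin{align*}
\Delta&\geq\frac\delta2\log m-2C_0\rho+2C_0s'+\sum_{U\text{ tight}}\Big(\frac14-o(1)\Big)\Lambda_U\\
&\geq\frac\delta2\Big(\log m-\frac{4C_0}\varepsilon\Big)+\sum_{U\text{ tight}}\Big(\frac14-o(1)\Big)\Lambda_U .
\end{align*}
There is $m_0=m_0(K)$ such that, for $m\geq m_0$, all the preceding estimates hold and the last sum is non-negative. The inequality follows with $C\defeq\max(m_0,e^{4C_0/\varepsilon})$.

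A trivial lift gives equality in~\eqref{conj}. Any other lift has $\delta>0$ by Lemma~\ref{lem:clusters}, so the inequality is strict.
\end{IEEEproof}

\subsection{Consequences for the conjecture and for Bethe permanents}\label{sec:cor}

Multiplying a row or a column of $\theta$ by $a>0$ multiplies both sides of~\eqref{conj} by $a^M$. Theorem~\ref{thm:main} thus applies to every sufficiently large matrix that can be scaled to a $K$-dense matrix, with $\delta$ computed after scaling.

\begin{corollary}\label{cor}
In each of the following cases, $\perm(\lift)\leq\perm(\theta)^M$ holds simultaneously for all $M$ and all $\bP\in\mathcal P_M^m$, with equality only for trivial lifts.
\begin{enumerate}
\item[(a)] All entries of $\theta$ lie in $[1,K]$, and $m$ is large in terms of $K$.
\item[(b)] $\theta$ is a 0-1 matrix whose row and column sums all equal $r\geq(\frac12+\alpha)m$, where $\alpha>0$ and $m$ is large in terms of $\alpha$.
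\item[(c)] The entries of $\theta$ are drawn independently from a fixed distribution on $[0,1]$ with positive mean. In this case the assertion holds with probability tending to $1$ as $m\to\infty$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
(a) A positive matrix has a doubly stochastic scaling $\theta'$~\cite{Si}. The ratios $\theta'_{ij}\theta'_{i'j'}/(\theta'_{ij'}\theta'_{i'j})$ lie in $[K^{-2},K^2]$. Clearing denominators and summing over $i',j'$ gives $K^{-2}\leq m\theta'_{ij}\leq K^2$. So $\theta'$ is $K^2$-dense.

(b) The matrix $\theta/r$ has entries at most $2/m$, and its overlaps are at least $(2r-m)/r\geq2\alpha$.

(c) Let $\tilde\theta$ be $\theta$ divided by $m$ times the mean. By Hoeffding's inequality, the following holds for a constant $K$ with probability tending to $1$: all row and column sums of $\tilde\theta$ are $1+o(1)$, and $\tilde\theta$ satisfies the three inequalities of Definition~\ref{def:dense}.

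For $y\in[1,2]^m$, the entries of $\tilde\theta y$ are then at least $1-o(1)$, and they differ by at most $1-1/K+o(1)$. So the entrywise map $y\mapsto1/(\tilde\theta y)$ preserves the convex cone of positive vectors whose largest entry is at most twice the smallest. The same holds for $x\mapsto1/(\tilde\theta^Tx)$. By Brouwer's theorem, the composition of these maps fixes a ray of the cone. For $y$ on this ray and $x=1/(\tilde\theta y)$, the matrix $(x_i\tilde\theta_{ij}y_j)$ has row sums $1$ and equal column sums. It is therefore doubly stochastic. As $x_iy_j\in[1/3,3]$, it is $3K$-dense.
\end{IEEEproof}

For these matrices, averaging over all lifts recovers the bounds $\perm_{\mathrm B,M}(\theta)\leq\perm(\theta)$ of~\cite{HKV} and $\perm_{\mathrm B}(\theta)\leq\perm(\theta)$ of~\cite{Gu}. Since Corollary~\ref{cor} holds lift by lift, the same bound holds for the average over any family of lifts, for example the quasi-cyclic ones.

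\section{Conclusions}\label{sec:concl}

For $K$-dense matrices whose size exceeds a constant depending only on $K$, we showed that the trivial lifts are the only maximizers of the permanent in every degree. A lift of twist $\delta$ loses a factor of at least $(m/C)^{\delta/2}$. By Proposition~\ref{prop:tight}, only the constant $C$ can be improved in a bound of this form.

We made no attempt to optimize $C$, and the proof gives a very large value. Density is used throughout, in particular to identify the clusters and to control the minors of $\theta$. To our knowledge, inequality~\eqref{conj} remains open for general non-negative matrices.

\appendices
\section{Proof of Lemma~\ref{lem:minors}}

Delete $j$ rows and $j+1$ columns of $\theta$, where $j\leq c_2m$ and $c_2>0$ is small in terms of $K$. For a remaining row $u$, let $f(u)$ be the permanent obtained by also deleting $u$. We first show that
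\begin{equation}\label{crude}
f(u)\leq4Kf(u')\qquad\text{for all remaining rows }u\neq u'.
\end{equation}

Let $\sigma$ be a matching counted by $f(u)$, and extend it to a permutation of $[m]$. Consider the Markov chain on the rows with transition probabilities $\theta_{r,\sigma(r')}$. It is doubly stochastic, its transition probabilities are at most $K/m$, and each step contracts total variation distance by a factor $1-1/K$. So there is $\ell=\ell(K)$ such that a path $u=r_0,r_1,\ldots,r_\ell$ of the chain ends at $u'$ with probability at least $1/(2m)$.

The paths to $u'$ that repeat a row or visit a deleted row have total probability $O((j+1)/m^2)$. The other paths to $u'$ thus have total probability at least $1/(4m)$. For such a path, put $\sigma'(r_{a-1})\defeq\sigma(r_a)$ for $1\leq a\leq\ell$, and leave the other rows unchanged. Then $\sigma'$ is a matching counted by $f(u')$, and the weights of the two matchings satisfy
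\[
\operatorname{wt}(\sigma)\prod_{a=1}^\ell\theta_{r_{a-1},\sigma(r_a)}
=\operatorname{wt}(\sigma')\prod_{a=1}^\ell\theta_{r_a,\sigma'(r_{a-1})}.
\]
The path and $\sigma'$ determine $\sigma$. For fixed $\sigma'$, the product on the right sums over all paths to at most $K/m$, because the columns of $\theta$ sum to $1$ and the last factor is at most $K/m$. Summing over $\sigma$ and the paths gives $f(u)/(4m)\leq Kf(u')/m$, which is~\eqref{crude}.

The same argument applies to columns. Since $\perm(\theta)>0$, some submatrix of order $m-j-1$ has positive permanent. Exchanging one row or column at a time shows that all of them do.

Let $1+\omega_j$ be the largest ratio $f(u)/f(u')$ over all the choices above, for both $\theta$ and $\theta^T$. Let $g(v)$ be the permanent obtained by additionally deleting $u$, $u'$, and a remaining column $v$. Expanding along a row gives
\[
f(u)=\sum_v\theta_{u'v}g(v),\qquad f(u')=\sum_v\theta_{uv}g(v).
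\]
After dividing by a common factor, we may assume that $1\leq g\leq1+\omega_{j+1}$. By Definition~\ref{def:dense},
\[
f(u)-f(u')\leq\Big(1-\frac1K\Big)\omega_{j+1}+\frac{K(j+1)}m,\qquad
f(u')\geq1-\frac{K(j+1)}m\geq1-\frac1{2K}.
\]
Hence, for $j+1\leq c_2m$,
\[
\omega_j\leq\Big(1-\frac1{2K}\Big)\omega_{j+1}+\frac{2K(j+1)}m .
\]
We iterate this from $j=\lfloor c_2m\rfloor$, where $\omega_j\leq4K$ by~\eqref{crude}. This gives $\omega_j=O((j+1)/m)$ for $j\leq cm$, with $c\defeq c_2/2$.

Now expand $\perm(\theta')$ along the row that is deleted in $\theta''$. The entries of this row sum to a number in $[1-Kj/m,1]$, and every minor in the expansion is within a factor $1+\omega_j$ of $\perm(\theta'')$. This proves the first assertion.

The second assertion follows by induction for $j\leq cm$. For $j>cm$, it follows from $\perm(\theta')\leq1\leq e^m\perm(\theta)$. \hfill$\blacksquare$

\end{document}
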